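# The Price of Cyclic Access in Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what sequential data access costs when sampling the posterior of Bayesian ridge regression with $N$ i.i.d. Gaussian records in dimension $d$. Algorithms are unrestricted apart from their memory. Drawing one sample in $p$ cyclic passes takes $d^2(d/N)^p$ bits, up to logarithmic factors, for every fixed $p$ for which this quantity exceeds $d$. Below the threshold, the output is almost singular to the posterior under every fixed access order. Above it, inverse-polynomial total variation error is attainable.

Randomizing the order removes the tradeoff. Once $N/d$ exceeds a power of $\log d$, a new aggregated gradient sampler needs only $\tilde O(d)$ bits and $(1+o(1))N$ reads. A variant uses $2+o(1)$ passes over a file shuffled once. Shuffling can therefore save a factor of order $\log d/\log\log d$ in passes, although the records are already i.i.d.

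## 1 Introduction

Consider drawing a sample from a posterior
$$\pi(\theta)\propto \pi_0(\theta)\prod_{i=1}^N \Pr(z_i\mid\theta),\qquad \theta\in\mathbb R^d,$$
when neither the records $z_i$ nor a $d\times d$ matrix fit in memory. Stochastic gradient Langevin dynamics and its variance-reduced versions read records at random positions (Welling and Teh 2011; Dubey et al. 2016). Storage devices favor reading them in order.

Zhang et al. (2019) addressed this conflict with Aggregated Gradient Langevin Dynamics (AGLD), whose analysis covers random access (RA), random reshuffle (RR) and cyclic access (CA). Their guarantees for CA are weaker than those for RA, and RA also does better per pass in their ridge regression experiments. Two questions remain.

- How many cyclic passes does sampling require with a given amount of memory? Upper bounds for a family of Langevin methods cannot settle this.
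- Is the advantage of random order inherent? For i.i.d. records one would expect not, since a shuffled file has the same distribution as the original.

**Contributions.** We answer both questions for Bayesian ridge regression.

- We give a $p$-pass cyclic sampler that, for fixed $p$, uses $\tilde O(d+d^2(d/N)^p)$ bits. The dependence on the accuracy is polylogarithmic (Theorem 1).
- We prove a matching lower bound for all algorithms, with no oracle or running-time restriction. It holds for every fixed order, and an incomplete extra pass does not help (Theorem 2).
- We show that random order escapes this bound (Theorem 3). The tool is an aggregated gradient whose noise is Gaussian to any prescribed accuracy, although each step reads only a small minibatch.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $c,C$ denote positive constants, absolute unless stated otherwise. Put $\gamma=N/d$. For an accuracy $\epsilon\in(0,1/2)$, put $\ell=\log(N/\epsilon)$. The notation $\tilde O$ hides powers of $\ell$. The dimension $d$ is always sufficiently large.

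## 2 Preliminaries

### 2.1 Bayesian Ridge Regression

**Assumption 1.** We have $\gamma\ge C_0$ for a large constant $C_0$. The records are $z_i=(a_i,y_i)$ with $y_i=a_i^\top\theta^\natural+w_i$, where
$$\theta^\natural\sim\mathcal N(0,I/d),\qquad a_i\sim\mathcal N(0,I),\qquad w_i\sim\mathcal N(0,1)$$
are independent.

After rescaling, this is the ridge model of Zhang et al. with unit variances and normalized Gaussian covariates. Let $X$ have rows $a_i^\top$, and set
$$H=dI+X^\top X,\qquad b=X^\top y,\qquad m=H^{-1}b.$$
The posterior is $\pi=\mathcal N(m,H^{-1})\propto e^{-f}$, where $f(\theta)=\frac12\theta^\top H\theta-b^\top\theta$. We also use
$$\eta=\frac1{N+d},\qquad E=I-\eta H,\qquad \rho=\frac5{\sqrt\gamma}\le\frac1{100}.$$
A statement holds *for typical data* if it holds with probability $1-O(1/\log d)$ over the records. For typical data $\|E\|\le\rho$, so $\pi$ has condition number close to one.

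### 2.2 Memory, Schedules and Sampling Error

We use the streaming model of Dagan, Kur and Shamir (2019), extended to repeated reads.

**Definition 1.** An *$S$-bit algorithm* has a read-only random tape $\omega$, independent of the data and not charged as memory. It follows a *schedule* $i_1,\dots,i_T$ that may depend on $\omega$ but not on the data. Its state after $t$ reads is
$$s_t=\Phi_t(s_{t-1},z_{i_t},\omega)\in\{0,1\}^S,$$
and its output is $\Phi(s_T,\omega)$. The maps $\Phi_t,\Phi$ are arbitrary measurable functions.

A schedule is *fixed* if it does not depend on $\omega$. CA is the fixed schedule $1,\dots,N,1,\dots,N,\dots$

The *error* of a sampler on a dataset is $\mathrm{TV}(Q,\pi)$, where $Q$ is the law of its output over $\omega$ with the stored records held fixed.

## 3 Samplers for Cyclic and Random Access

We describe both samplers in exact arithmetic. Appendix D shows that $O(\ell)$ bits per stored number suffice.

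### 3.1 Cyclic Access

After $p$ passes we have an approximate mean $m_p$ and can apply an approximate whitening matrix
$$P=\sum_{k<p}\binom{2k}{k}4^{-k}E^k\approx(I-E)^{-1/2}$$
to vectors chosen in advance. In the coordinates $\theta=m_p+\sqrt\eta\,Pu$, the posterior is proportional to $e^{-|u|^2/2-U(u)}$, where
$$U(u)=\tfrac12u^\top Fu-v^\top u,\qquad F=\eta PHP-I,\qquad v=\sqrt\eta\,P(b-Hm_p).\tag{1}$$
The value $U(u)$ is determined by $u$, $Pu$, $HPu$, $b$ and $m_p$. We can therefore run a correcting Markov chain without the data, provided that it stays in the span of vectors drawn before the first pass.

**Algorithm 1.** Set $\Gamma=1+\rho^p\sqrt d\log N$ and $h=c/(\Gamma\ell)^2$.

1. Draw $M=\lceil C\Gamma^2\ell^4\rceil$ independent *probes* $\xi_j\sim\mathcal N(0,I)$.
2. In pass 1, compute $b$ and $m_1=\theta_N$, where $\theta_0=0$ and
$$\theta_t=\theta_{t-1}+\frac{a_t(y_t-a_t^\top\theta_{t-1})}{t+d}.$$
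In pass $k\ge2$, compute $m_k=m_{k-1}-\eta\nabla f(m_{k-1})$.
3. In pass $k$, also compute $E^k\xi_j$ for all $j$. Keep running sums that yield $P\xi_j$ and $HP\xi_j$.
4. Set $u=0$ and repeat the following $\lceil8\ell/h\rceil$ times. Each occurrence of $\xi$ is an unused probe.
   - Put $\bar u=(1-h)u+\sqrt{h(1-h)}\,\xi$, and put $u_i=\bar u+\sqrt h\,\xi$ for $0\le i\le\lceil160\ell\rceil$.
   - Accept each $u_i$, $i\ge1$, with probability $\min\{1,e^{U(u_0)-U(u_i)-1}\}$. Replace $u$ by the first accepted point, if there is one.
5. Output $m_p+\sqrt\eta\,Pu$.

### 3.2 Random Access

Given a snapshot $\tilde x$, the unknown part of $\nabla f(x)$ is $\sum_i a_iu_i$, with $u_i=a_i^\top(x-\tilde x)$. We want to replace it by $\sum_i a_i\zeta_i$ with independent $\zeta_i\sim\mathcal N(u_i,1)$. Each $u_i$ is small. So we can prepare the sum with $\mathcal N(0,1)$ coefficients during a pass, and later revise a small random subset of them.

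Let $\varphi$ be the standard normal density. Given $q\in(0,1)$, let $\bar\psi(u,\zeta)$ be $e^{u\zeta-u^2/2}-1$ clipped to $[-q/6,q/6]$, and set
$$\psi(u,\zeta)=\bar\psi(u,\zeta)-\int\bar\psi(u,t)\varphi(t)\,dt.$$

**Algorithm 2.** Given $n_0$, set $K=\lceil\ell\rceil+1$ and $q=C\ell^{3/2}\sqrt{d/n_0}$. We require $qK\le1$.

1. Draw independent labels $T_i\in\{0,\dots,K\}$ with $\Pr(T_i=k)=q$ for $k\ge1$. Draw independent $\chi_{ik}\sim\mathcal N(0,1)$ and $\xi^{(k)},\tilde\xi^{(k)}\sim\mathcal N(0,I)$. All of these are read from the tape.
2. Compute $\tilde x=n_0^{-1}\sum_{i\le n_0}a_iy_i$.
3. In one full cycle, compute $\nabla f(\tilde x)$ and $\alpha_k=\sum_i a_i\chi_{ik}$ for $k\le K$. Set $x^{(1)}=\tilde x$.
4. For $k=1,\dots,K$, read the records with $T_i=k$. For each of them compute
$$u_{ij}=a_i^\top(x^{(j)}-\tilde x)\quad(j\le k),\qquad L_{ik}=\prod_{j<k}\bigl(1+\psi(u_{ij},\chi_{ij})\bigr),$$
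and draw $\zeta_{ik}$ from the density
$$\varphi(\zeta)\bigl(1+q^{-1}L_{ik}\,\psi(u_{ik},\zeta)\bigr).\tag{2}$$
Then set
$$g^{(k)}=\nabla f(\tilde x)+d\,(x^{(k)}-\tilde x)+\sqrt d\,\tilde\xi^{(k)}+\alpha_k+\sum_{i:\,T_i=k}a_i(\zeta_{ik}-\chi_{ik}),$$
$$x^{(k+1)}=x^{(k)}-\eta g^{(k)}+\sqrt{2\eta}\,\xi^{(k)}.$$
5. Output $x^{(K)}-\frac\eta2g^{(K)}$.

Expression (2) is a probability density, because $\psi$ has mean zero, $|\psi|\le q/3$ and $0<L_{ik}\le e^{qK/3}<2$. The update in Step 4 is the AGLD update with a different aggregated gradient.

## 4 Theoretical Analysis

Assumption 1 is in force throughout. The proofs are in the Appendix.

### 4.1 The memory–pass tradeoff for fixed orders

**Theorem 1.** For every $p\ge1$, Algorithm 1 can be implemented with at most $p$ cyclic passes and
$$O\Bigl(\bigl(d+d^2(25/\gamma)^p\bigr)\,\ell^7\Bigr)$$
bits, so that its error is at most $\epsilon$ for typical data.

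**Theorem 2.** In each of the following cases, every $S$-bit algorithm has error at least $1-1/\log d$ for typical data.

(a) It makes $p\ge1$ cyclic passes and, for an absolute constant $C_1$,
$$d\le S\le \frac{d^2}{(C_1\gamma\log\gamma)^{p}\,\log^5d}.$$

(b) It follows any fixed schedule with at most $(p+1-\delta)N$ reads, and
$$d\le S\le \frac{d^2}{\gamma^{p}\log^3d}.$$
In (b), the integer $p\ge1$ and $\delta\in(0,1)$ are fixed. The constants, including $C_0$, may depend on them.

For fixed $p$ the bounds match up to logarithmic factors, and CA is optimal among fixed orders. For example, if $N=d^\alpha$ with $\alpha>1$, then $p$ passes with $\tilde O(d)$ bits suffice exactly when $\alpha\ge1+1/p$. Taking logarithms in Theorems 1 and 2(a) also covers growing $p$.

**Corollary 1.** Fix $\epsilon$ and $\delta>0$. Suppose that $\gamma\to\infty$, $N\le d^{O(1)}$ and $d\log^8d\le S\le d^{2-\delta}$. The least number of cyclic passes with which an $S$-bit algorithm attains error $\epsilon$ for typical data is
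$$\left\lceil(1+o(1))\,\frac{\log(d^2/S)}{\log(N/d)}\right\rceil.$$

### 4.2 Random order removes the tradeoff

**Theorem 3.** Suppose that $\beta=(\ell^5/\gamma)^{1/3}$ is at most a small absolute constant. Algorithm 2 can be implemented with $O(d\ell^2)$ bits and error at most $\epsilon$ for typical data, under either of these schedules:

(a) $\lceil(1+\beta)N\rceil$ cyclic reads, followed by $O(\beta N)$ reads at random positions;

(b) $(2+O(\beta))N$ cyclic reads of the file after one uniformly random shuffle.

Take $\gamma=\log^6d$. Without shuffling, even $d^{1.99}$ bits require $\Omega(\log d/\log\log d)$ cyclic passes. After one shuffle, $\tilde O(d)$ bits and $2+o(1)$ passes give error $d^{-100}$.

**Remark 1.** This is consistent with the exchangeability of the records, because the permutation is part of the sampler's randomness. In the example, Theorem 2 shows that for each fixed permutation the output is almost singular to $\pi$. The mixture over permutations is nevertheless close to $\pi$. In particular, the guarantee is for one sample per shuffle.

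### 4.3 Comparison with computing the mean

The proof of Theorem 2 also shows that this gain is specific to sampling.

**Corollary 2.** Fix $p$ and $\delta$ as in Theorem 2(b), and let $N\le d^2$ and $S\le d^2/\log^2d$. Under any schedule with at most $(p+1-\delta)N$ reads, fixed or random, the output $\hat m$ of an $S$-bit algorithm satisfies
$$|\hat m-m|\ge c_{p,\delta}\,\gamma^{-(p+1)/2}$$
with probability $1-O(1/\log d)$.

The cyclic estimate $m_p$ attains this rate up to a logarithm with $\tilde O(d)$ bits (Lemma 1). Thus neither random order nor subquadratic memory improves the exponent for the mean, while each of them helps sampling.

## 5 Related Work

Dubey et al. (2016) and Chatterji et al. (2018) analyzed variance-reduced Langevin methods under RA. Zhang et al. (2019) added CA and RR, and Shaw and Whalley (2025) showed that reshuffling reduces the bias of stochastic gradient Langevin dynamics. These results concern particular algorithms. Chen, Chewi, Daskalakis and Rakhlin (2026) obtain high accuracy with $\tilde O(N+\kappa\sqrt{Nd})$ component queries. Their $\kappa$ involves the smoothness of single components and is of order $d$ in our model.

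The closest earlier tradeoff is due to Dogariu (2026), following the query lower bounds of Chewi et al. (2023). For centered Gaussians of fixed condition number, he determines how many parallel matrix–vector queries are needed for a given number of rounds. His sampler combines polynomial approximation with a randomized correction from Gaussian probes, and its error bound decays as the inverse square root of their number. Algorithm 1 follows the same plan. Its correction handles an unknown mean and depends polylogarithmically on $1/\epsilon$. Query lower bounds do not apply to algorithms that see the records, and they do not distinguish access orders.

For memory-limited regression, Dagan, Kur and Shamir (2019) prove a one-pass $\Omega(d^2)$ bound for square systems. Sharan, Sidford and Valiant (2019) and OpenAI (2026a, 2026b) treat estimation from fresh noiseless samples. Ghadiri et al. (2024) bound the total communication of high-accuracy regression. Theorem 2 concerns repeated passes over one well-conditioned dataset, with a sample as the output.

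Several of our tools come from earlier work.

- Step 4 of Algorithm 1 is a proximal sampler (Lee, Shen and Tian 2021) with approximate rejection in the style of Fan, Yuan and Chen (2023).
- Algorithm 2 uses Gaussian perturbations of individual factors (Papandreou and Yuille 2010). Its last step is a form of postprocessing (Leimkuhler and Matthews 2013; Vilmart 2015). Ahn, Korattikara and Welling (2012) already used minibatch noise as sampling noise, through a central limit approximation.
- The lower bound is an induction over rounds, as in pointer chasing (Nisan and Wigderson 1993). Robust linear independence was used for memory bounds by Marsden et al. (2022), and replicas appear in OpenAI (2026b). Lemma 7 adapts the random assignment of segments of Beame, Jayram and Saks (2001).

## 6 Conclusion and Future Work

For Gaussian ridge regression, each cyclic pass divides the memory needed for a posterior sample by about $N/d$, and no fixed order does better. Random access to a vanishing fraction of the data brings the memory down to nearly linear. The gap between cyclic and random access is therefore inherent, even for i.i.d. data and condition number near one.

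The lower bound constrains every sampler whose scope includes this model. The upper bounds use a quadratic likelihood and a known design covariance. The multi-pass tradeoff for logistic regression, and schedules that adapt to the data, are not treated here.

## Appendix

We use four standard facts.

**(F1)** The singular values of an $n\times k$ standard Gaussian matrix, $n\ge k$, lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). Hence the event $\mathcal E=\{\|E\|\le\rho\}$ has probability at least $1-2e^{-d/2}$. On $\mathcal E$ we have $\frac N2I\preceq H\preceq2NI$.

**(F2)** A Gaussian vector in $\mathbb R^D$ with covariance at least $\sigma^2I$ lies in a given ball of radius $t\sigma\sqrt D$ with probability at most $(\sqrt e\,t)^D$. This follows by multiplying the maximal density by the volume of the ball.

**(F3)** If $\|\Delta\|\le1/2$, Pinsker's inequality gives
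$$\mathrm{TV}\bigl(\mathcal N(\mu',\Sigma^{1/2}(I+\Delta)\Sigma^{1/2}),\,\mathcal N(\mu,\Sigma)\bigr)\le\|\Delta\|_F+|\Sigma^{-1/2}(\mu'-\mu)|.$$

**(F4)** If $V$ has linearly independent columns and singular values $\sigma_i$, then $\sum_i\sigma_i^{-2}=\sum_j d_j^{-2}$, where $d_j$ is the distance from column $j$ to the span of the others (Tao and Vu 2010). Both sides equal $\operatorname{tr}(V^\top V)^{-1}$.

For the upper bounds it suffices to obtain error $O(\epsilon)$ and then rescale $\epsilon$.

### A. The cyclic sampler

**Lemma 1.** For typical data, $|m_p-m|\le\rho^{p-1}d\log N/N$ for all $p\ge1$.

*Proof.* The errors $e_t=\theta_t-\theta^\natural$ satisfy
$$(t+d)e_t=(t+d-1)e_{t-1}+(I-a_ta_t^\top)e_{t-1}+a_tw_t.\tag{3}$$
The three terms are orthogonal in $L^2$, and $\mathbb E|(I-aa^\top)e|^2=(d+1)|e|^2$ for fixed $e$. Thus $\kappa_t=(t+d)^2\,\mathbb E|e_t|^2$ obeys
$$\kappa_t=\Bigl(1+\frac{d+1}{(t+d-1)^2}\Bigr)\kappa_{t-1}+d,\qquad \kappa_0=d^2.$$
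The product of all the factors in parentheses is at most $e^3$. It follows that $\mathbb E|e_t|^2\le e^3d/(t+d)$.

The sum of martingale differences $R=\sum_t(I-a_ta_t^\top)e_{t-1}$ therefore has $\mathbb E|R|^2\le Cd^2\log N$. Put $x=m-\theta^\natural$, so that $Hx=X^\top w-d\theta^\natural$. Summing (3) gives $e_N=\eta(Hx+R)$, and so
$$m_1-m=\eta R-Ex.$$
Given the data, $x\sim\mathcal N(0,H^{-1})$. Hence $\mathbb E[|m_1-m|^2;\mathcal E]\le Cd^2\log N/N^2$, and Markov's inequality proves the case $p=1$. For larger $p$, use $m_k-m=E(m_{k-1}-m)$. ∎

**Lemma 2.** Suppose that $\|F\|\le1/4$, $\|F\|_F\le\Gamma$, $|v|\le\Gamma$ and $1\le\Gamma\le N$. Then the result of Step 4 is within $O(\epsilon)$ in total variation of $\nu\propto e^{-|u|^2/2-U(u)}$.

*Proof.* Write $\nu=\mathcal N(\mu,\Sigma)$, with $\Sigma=(I+F)^{-1}$ and $\mu=\Sigma v$.

*The ideal chain.* Consider the chain that forms $\bar u$ as in Step 4 and then draws exactly from $\nu_{\bar u}\propto e^{-U}\mathcal N(\bar u,hI)$. It is the Gibbs sampler for the pair $(u,\bar u)$ with $u\sim\nu$, so it preserves $\nu$. It is a Gaussian autoregression with matrix
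$$G=(1-h)(I+hF)^{-1},\qquad 0\preceq G\preceq(1-h/2)I.$$
Started at zero, its law after $k$ steps is $\mathcal N((I-G^k)\mu,(I-G^{2k})\Sigma)$. By (F3), this is within $O(\epsilon)$ of $\nu$ for $k\ge8\ell/h$.

At each step of this chain, $\bar u$ is Gaussian with mean of norm at most $2\Gamma$ and covariance at most $2I$. By Gaussian concentration,
$$|F\bar u-v|\le6\Gamma\sqrt\ell\tag{4}$$
except with probability $e^{-20\ell}$.

*One implemented step.* Fix $\bar u$ satisfying (4). For a proposal $\bar u+\sqrt h\,\xi$, the centered value of $U$ is
$$\Delta=\sqrt h\,(F\bar u-v)^\top\xi+\tfrac h2(\xi^\top F\xi-\operatorname{tr}F).$$
Diagonalizing $F$ shows that, for $|\lambda|h\|F\|\le1/2$,
$$\log\mathbb Ee^{\lambda\Delta}\le\lambda^2\bigl(h|F\bar u-v|^2+h^2\|F\|_F^2\bigr).$$
If the constant in $h$ is small, this applies for $|\lambda|\le50\ell$ and is at most $\lambda^2/(2500\ell)$. Thus the set $\mathcal T=\{|\Delta|\le1/2\}$ has proposal probability at least $1-e^{-20\ell}$. Also $\mathbb Ee^{-2\Delta}\le2$ and $\mathbb Ee^{-\Delta}\ge1$, so Cauchy–Schwarz gives $\nu_{\bar u}(\mathcal T^c)\le2e^{-10\ell}$.

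Suppose that $u_0\in\mathcal T$. On $\mathcal T$, the acceptance probability is exactly proportional to $e^{-U}$ and is at least $e^{-2}$. Each proposal is therefore accepted with probability at least $1/8$, and all are rejected with probability at most $e^{-20\ell}$. The first accepted point lies outside $\mathcal T$ with probability at most $8e^{-20\ell}$. Conditioned on lying in $\mathcal T$, it has law $\nu_{\bar u}(\cdot\mid\mathcal T)$.

One implemented step is thus within $O(e^{-10\ell})$ of an ideal step. There are $O(\Gamma^2\ell^3)=O(e^{5\ell})$ steps, and coupling them in turn proves the lemma. ∎

**Proof of Theorem 1.** We may assume that $p\le\lceil\log d\rceil$, since the term $d$ dominates the bound from then on.

The Taylor coefficients of $(1-t)^{-1/2}$ lie in $[0,1]$. On $\mathcal E$ this gives $\|P-(I-E)^{-1/2}\|\le\rho^p/(1-\rho)$. Hence $P$ is invertible and $\|F\|\le3\rho^p$. By (1) and Lemma 1,
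$$\|F\|_F\le3\rho^p\sqrt d\le\Gamma,\qquad |v|\le2\sqrt N\,|m_p-m|\le\Gamma.$$
Lemma 2 applies, and the output map sends $\nu$ to $\pi$.

Step 4 consumes $O(\Gamma^2\ell^4)$ probes and evaluates $U$ only at known linear combinations of them. The algorithm stores $O(M)$ vectors, and $\Gamma^2\le2+2d(25/\gamma)^p\ell^2$. With $O(\ell)$ bits per number, this is the stated memory bound. ∎

### B. The random-order sampler

Set $\zeta_{ik}=\chi_{ik}$ whenever $T_i\ne k$, and define $u_{ik}$ for all $i$ and $k$ as in Step 4. Then
$$g^{(k)}=\nabla f(\tilde x)+d\,(x^{(k)}-\tilde x)+\sqrt d\,\tilde\xi^{(k)}+\sum_{i=1}^Na_i\zeta_{ik}.\tag{5}$$

**Lemma 3.** Fix the data and all $\xi^{(k)},\tilde\xi^{(k)}$, and average over the labels. Given $(\zeta_{ij})_{i\le N,\,j<k}$, the variables $\zeta_{1k},\dots,\zeta_{Nk}$ are independent, with densities $\varphi(\cdot)(1+\psi(u_{ik},\cdot))$.

*Proof.* By (5), $u_{ik}$ is a function of the first $k-1$ columns of the array $\zeta$, and this function does not involve the labels. Write
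$$\psi_{ik}=\psi(u_{ik},\zeta_{ik}),\qquad L_{ik}=\prod_{j<k}(1+\psi_{ij}).$$
When $T_i=k$, this agrees with the $L_{ik}$ in the algorithm. By the chain rule, the density of the array given the labels is
$$\prod_{i,k}\varphi(\zeta_{ik})\prod_{i:\,T_i\ge1}\bigl(1+q^{-1}L_{iT_i}\psi_{iT_i}\bigr).$$
Hold the array fixed and average over the independent labels. The factor for record $i$ telescopes:
$$1+\sum_{k=1}^KL_{ik}\psi_{ik}=\prod_{k=1}^K(1+\psi_{ik}).$$
The array therefore has density $\prod_k\prod_i\varphi(\zeta_{ik})(1+\psi_{ik})$, which is the claimed product of conditional densities. ∎

Define the *ideal recursion* by drawing independent $\zeta_{ik}\sim\mathcal N(u_{ik},1)$ in (5). In it, $g^{(k)}\sim\mathcal N(\nabla f(x^{(k)}),H)$ given the past.

**Lemma 4.** Let $n_0=N$ or $d\le n_0\le N/2$. For typical data, the ideal recursion has error $O(\epsilon)$. Moreover, with probability $1-O(\epsilon)$ it satisfies $\max_{i,k}|u_{ik}|\le C\ell\sqrt{d/n_0}$.

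*Proof.* Since $m$ is the posterior mean,
$$\mathbb E|\tilde x-m|^2\le\mathbb E|\tilde x-\theta^\natural|^2=(2d+1)/n_0.$$
Hence $|\tilde x-m|\le\sqrt{d\ell/n_0}$ for typical data.

*The output law.* Each step multiplies $x^{(k)}-m$ by $E$ and adds independent Gaussian noise of covariance $2\eta I+\eta^2H$. Thus
$$x^{(k)}\sim\mathcal N\bigl(m+E^{k-1}(\tilde x-m),\ (I-E^{2k-2})V\bigr),\qquad V=(2I+\eta H)(2I-\eta H)^{-1}H^{-1}.$$
The final half step removes the discretization bias, because
$$\bigl(I-\tfrac\eta2H\bigr)^2V+\tfrac{\eta^2}4H=H^{-1}.$$
The output is therefore Gaussian, with mean $m+(I-\frac\eta2H)E^{K-1}(\tilde x-m)$ and covariance
$$H^{-1}-E^{2K-2}\bigl(I-\tfrac{\eta^2}4H^2\bigr)H^{-1}.$$
On $\mathcal E$ we have $\|E^{K-1}\|\le e^{-4\ell}$, so (F3) gives error $O(\epsilon)$.

*The size of $u_{ik}$.* The mean of $x^{(k)}-\tilde x$ is $\mu_k=(I-E^{k-1})(m-\tilde x)$, and $|\mu_k|\le2\sqrt{d\ell/n_0}$.

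Split the rows of $[X,y]$ into the first $n_0$ and the rest. Multiplying either block on the left by an orthogonal matrix preserves the law of the data and leaves $\mu_k$ unchanged. So for a nonempty block $X'$ with $n'$ rows, the vector $X'\mu_k$ has a rotation-invariant law. Each of its coordinates is at most $3\sqrt{\ell/n'}\,|X'\mu_k|$ in absolute value, except with probability $2e^{-9\ell/2}$. By (F1), $\|X'\|\le3\sqrt{n'}$ for typical data. A union bound gives, for typical data,
$$\max_{i,k}|a_i^\top\mu_k|\le18\,\ell\sqrt{d/n_0}.$$
Typical data also satisfy $V\preceq(4/N)I$ and $\max_i|a_i|^2\le Cd\ell$. Each $u_{ik}$ is then Gaussian with variance at most $Cd\ell/N$. A union bound over $i$ and $k$ finishes the proof. ∎

**Proof of Theorem 3.** Choose the constant in $q$ so that the bound in Lemma 4 is at most $q/(100\sqrt\ell)$. If $|u|\le q/(100\sqrt\ell)$, no clipping occurs for $|\zeta|\le5\sqrt\ell$. The unclipped function has mean zero, so centering at most doubles the $L^1(\varphi)$ error of clipping. Consequently,
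$$\mathrm{TV}\bigl(\varphi\,(1+\psi(u,\cdot)),\ \mathcal N(u,1)\bigr)\le\int_{|\zeta|>5\sqrt\ell}\bigl(\varphi(\zeta)+\varphi(\zeta-u)\bigr)d\zeta\le4e^{-8\ell}.$$
By Lemmas 3 and 4, the algorithm can be coupled to the ideal recursion with failure probability $O(\epsilon)+4NKe^{-8\ell}=O(\epsilon)$. Its error is therefore $O(\epsilon)$. It stores $O(K)$ vectors.

Step 4 makes at most $2qKN$ reads, except with probability $e^{-qKN/3}\le\epsilon$. We abort in that event.

For (a), take $n_0=\lceil\beta N\rceil$. Then $d\le n_0\le N/2$ and
$$qK=O\bigl(\ell^{5/2}(\beta\gamma)^{-1/2}\bigr)=O(\beta).$$
The cycle in Step 3 starts where Step 2 stopped.

For (b), take $n_0=N$, so that $qK=O(\beta^{3/2})$. Steps 2 and 3 do not depend on the order of the records. Cut the shuffled file into consecutive intervals, labeled $1,\dots,K,0$, whose lengths have the multinomial law of the label counts and are independent of the shuffle. This gives the required independent labels, and Step 4 reads a prefix of the third pass. ∎

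### C. The lower bounds

We first bound how well a low-dimensional subspace computed from the data can approximate $m$. We then show that independent runs of an accurate sampler would span a better subspace.

A *$J$-phase protocol* has $B$ players who own disjoint sets of at least $n$ records each. All other records are public. The players write messages on a blackboard in a fixed order and with fixed lengths, $\Lambda$ bits in total. A message is a function of the sender's records, the public records and the earlier messages.

The messages are divided into $J$ consecutive phases. In phase $j$, a designated player $k_j$ is silent, and $k_j\ne k_{j+1}$. Let $\Pi_j$ consist of the public records and the messages of the first $j$ phases.

**Lemma 5.** Let $n\ge16d$, $\tau=e^{-22}\sqrt{nd}/N$ and $r=\lfloor d/\log(6\tau^{-J})\rfloor\ge1$. Every subspace $W$ of dimension less than $r$ that is determined by $\Pi_J$ satisfies
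$$\Pr\bigl(\operatorname{dist}(m,W)\le\tau^J\bigr)\le\frac{J(\Lambda/d+5)}r+C(J+B)e^{-d/2}.$$

*Proof.* Put $x=m-\theta^\natural$, so that $Hx=X^\top w-d\theta^\natural$. Let $\mathcal G$ be the event that

- $\frac N2I\preceq H\preceq2NI$ and $|x|\le1$;
- each player's design matrix has least singular value at least $\sqrt n/2$.

By (F1) and the posterior law of $x$, we have $\Pr(\mathcal G^c)\le CBe^{-d/2}$. From now on we condition on $\theta^\natural$, which makes the records independent.

Call a random subspace *$j$-admissible* if it has dimension at most $r$ and is a function of $\Pi_{j-1}$, the records not owned by $k_j$, and independent randomness. Since $k_j$ is silent in phase $j$, such a subspace may also use $\Pi_j$. Define
$$\lambda_j=\sup_{W\ j\text{-admissible}}\Pr\bigl(\mathcal G,\ \operatorname{dist}(x,W)\le\tau^j\bigr).$$
Let $s$ be the least multiple of 4 with $s\ge\Lambda/d+1$. We may assume that $s\le r$, and we note that $r\le d/2$. We will show that
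$$\lambda_1\le e^{-d},\qquad \lambda_{j+1}\le\lambda_j+s/r+e^{-d}\quad(j<J).\tag{6}$$
This proves the lemma. Indeed, adjoining $\theta^\natural$ to the subspace in the statement gives a $J$-admissible subspace, whose distance to $x$ is at most $\operatorname{dist}(m,W)$.

**The first phase.** Let $X'$ be the design matrix of player $k_1$. Condition on everything except that player's noise variables $w_i$. A 1-admissible $W$ is then fixed, and $x$ is Gaussian with covariance $H^{-1}X'^\top X'H^{-1}$. Whenever $X$ meets the conditions in $\mathcal G$, this is at least $\frac n{16N^2}I$. Applying (F2) to the projection onto $W^\perp$ gives $\lambda_1\le(10e^{-22})^{d/2}\le e^{-d}$.

**Replicas.** Fix a $(j+1)$-admissible $W$. Let $Z=(X',w')$ describe the records of player $k_{j+1}$. Let $Y$ collect the other players' records and the auxiliary randomness of $W$, so that $W=W(\Pi_j,Y)$.

Given the public records, the inputs that produce a given message string form a product set. Hence $Z$ and $Y$ are independent given $\Pi_j$. Given $\Pi_j$, draw independent copies $Y^1,\dots,Y^r$ of $Y$, independently of $Z$. Each triple $(\Pi_j,Z,Y^l)$ has the original law. Write $x_l,H_l,W_l,\mathcal G_l$ for the corresponding objects, and put
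$$U_l=\operatorname{span}\{x_{l'}:l'\ne l\}.$$
From the viewpoint of dataset $l$, the subspace $U_l$ is generated from $\Pi_j$, $Z$ and fresh randomness. Since $k_j\ne k_{j+1}$, it is $j$-admissible.

Call $l$ *exceptional* if $\mathcal G_l$ holds, $\operatorname{dist}(x_l,U_l)>\tau^j$ and $\operatorname{dist}(x_l,W_l)\le\tau^{j+1}$. Let $\mathcal A$ be the event that at least $s$ indices are exceptional. Averaging over $l$ gives
$$\Pr\bigl(\mathcal G,\ \operatorname{dist}(x,W)\le\tau^{j+1}\bigr)\le\lambda_j+s/r+\Pr(\mathcal A).\tag{7}$$

**Claim.** Fix $\Pi_j,Y^1,\dots,Y^r$, and draw $Z$ from its unconditioned Gaussian law. Then $\mathcal A$ has probability at most $e^{-sd}$.

To prove the claim, put $\vartheta=\tau^{j+1}$. For each $l$, fix a $\vartheta$-net of the unit ball of $W_l$ with at most $(3/\vartheta)^r$ points. These nets do not depend on $Z$.

Suppose that $\mathcal L$ is a set of $s$ exceptional indices. For $l\in\mathcal L$, choose a net point $v_l$ with $|v_l-x_l|\le2\vartheta$. Form the $d\times s$ matrices $V_0=[x_l]$ and $V=[v_l]$.

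By (F4), at most $s/4$ singular values of $V_0$ are below $\tau^j/2$. Since $\|V-V_0\|_F^2\le4\vartheta^2s$, at most $s/4$ singular values of $V-V_0$ exceed $4\vartheta$. Therefore $|Vu|\ge\tau^j|u|/4$ on a subspace of $\mathbb R^s$ of dimension at least $s/2$. Its intersection with $\mathbf 1^\perp$ has dimension at least $t=s/4$. So there is $R\in\mathbb R^{s\times t}$ such that
$$\mathbf 1^\top R=0,\qquad\|R\|\le4\tau^{-j},\qquad O=VR\ \text{ has orthonormal columns}.$$
These conditions involve only $V$, so we fix one such $R$ for each $V$ that admits one.

Let $A=X'^\top X'$. The normal equations of dataset $l$ have the form
$$H_lx_l=X'^\top w'+c_l,\qquad H_l=A+B_l,$$
where $B_l$ and $c_l$ do not depend on $Z$. On $\mathcal G_l$,
$$\bigl|Av_l-X'^\top w'-(c_l-B_lv_l)\bigr|=|H_l(v_l-x_l)|\le4N\vartheta.$$
Collect these columns and multiply by $R$. This removes the common column $X'^\top w'$ and leaves
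$$\|AO-\Psi\|_F\le16N\tau\sqrt s,\tag{8}$$
where $\Psi=[c_l-B_lv_l]R$ is determined by $(\mathcal L,V)$.

Now fix $(\mathcal L,V)$, and complete $O$ to an orthogonal matrix $[O,O_\perp]$. In the product
$$O_\perp^\top AO=(X'O_\perp)^\top(X'O),$$
the two factors are independent. On $\mathcal G_l$, the least singular value of $X'O$ is at least $\sqrt n/2$. Given any such $X'O$, the product is Gaussian in dimension $D=t(d-t)\ge sd/8$, with covariance at least $\frac n4I$. By (F2), the probability that (8) and this singular value bound both hold is at most
$$(150e^{-22})^D\le e^{-2sd}.$$
The number of pairs $(\mathcal L,V)$ is at most $r^s(3/\vartheta)^{rs}\le(6\tau^{-J})^{rs}\le e^{sd}$. A union bound proves the claim.

**The cost of the blackboard.** Fix the public records. Given a message string $\sigma$, the law of $Z$ is its Gaussian law conditioned on a set $\mathcal R_\sigma$, and $\Pr(\sigma)\le\Pr(Z\in\mathcal R_\sigma)$. The claim gives
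$$\Pr(\mathcal A)\le\sum_{\sigma:\,\Pr(\sigma)>0}\Pr(\sigma)\,\frac{e^{-sd}}{\Pr(Z\in\mathcal R_\sigma)}\le2^\Lambda e^{-sd}\le e^{-d}.$$
Together with (7), this proves (6). ∎

The next lemma is the only place where the schedule has to be fixed.

**Lemma 6.** Suppose that, for every value of its tape, a sampler is simulated by a $J$-phase protocol with $\Lambda_0$ bits. Suppose that the players' sets, the speaking order and the phases do not depend on the tape. Let $n,\tau,r$ be as in Lemma 5, and let $M=\lceil36\,\tau^{-2J}\gamma^{-1}\log d\rceil$. If $M<r$, then
$$\Pr\Bigl(\mathrm{TV}(Q,\pi)\le1-\frac1{\log d}\Bigr)\le\frac{2J(M\Lambda_0/d+5)}r+C(J+B)e^{-d/2}.$$

*Proof.* Run $M$ copies with independent tapes, and let $W$ be the span of their outputs. Given the tapes, this is one $J$-phase protocol with $M\Lambda_0$ bits, so Lemma 5 applies to $W$.

Put $\alpha=1/\log d$, and fix data in $\mathcal E$ with error at most $1-\alpha$. Couple each output, independently, with an exact sample $\theta'_l\sim\pi$ so that the two agree with probability at least $\alpha$. Since $\alpha M\ge36$, at least $\alpha M/2$ pairs agree, except with probability $e^{-4}$.

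By (F1), the matrix with columns $H^{1/2}(\theta'_l-m)$ has norm at most $3\sqrt d$, except with probability $2e^{-d/2}$. When it does, the average of any $k$ of its columns has norm at most $3\sqrt{d/k}$. So with probability at least $1/2$, the average of the agreeing outputs is a point of $W$ whose distance from $m$ is at most
$$\sqrt{\frac2N}\cdot3\sqrt{\frac{2d}{\alpha M}}=\frac6{\sqrt{\gamma\alpha M}}\le\tau^J.$$
The probability of such data is therefore at most twice the bound in Lemma 5. ∎

**Proof of Theorem 2(a).** Divide the file into $B=\lceil\log\gamma\rceil+1$ consecutive blocks of size at least $n=\lfloor N/B\rfloor\ge16d$, one per player. A player simulates the algorithm on its block and writes down the resulting state. This gives $pB$ messages and $\Lambda_0=pBS$.

Group the messages into phases of $B-1$, the last possibly shorter. Phase $j$ omits the player congruent to $1-j$ modulo $B$, so consecutive phases have different silent players. The number of phases is
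$$J=p+\Bigl\lceil\frac p{B-1}\Bigr\rceil\le\min\Bigl\{2p,\ p+1+\frac p{B-1}\Bigr\}.$$
We have $\tau^{-2}\le C\gamma B$ and $(C\gamma B)^{1/(B-1)}=O(1)$. For large enough $C_1$, it follows that
$$\tau^{-2J}\le C\gamma B\,\Xi,\qquad \Xi=(C_1\gamma\log\gamma)^p.$$
The hypothesis gives $\Xi S\le d^2/\log^5d$ and $\Xi\le d/\log^5d$. Hence $pB\le C\log d$ and $r\ge cd/\log d$. Also
$$M\le CB\,\Xi\log d\le Cd/\log^3d<r.$$
Finally,
$$\frac{JM\Lambda_0}{dr}\le C(pB)^2\log^2d\cdot\frac{\Xi S}{d^2}\le\frac C{\log d}.$$
The other terms in Lemma 6 are smaller, and the theorem follows. ∎

**Lemma 7.** Fix $p$ and $\delta$. For every fixed schedule with at most $(p+1-\delta)N$ reads, $S$-bit algorithms can be simulated by a $(p+1)$-phase protocol with $p+1$ players, $n\ge cN$ and at most $CS$ bits. The structure of the protocol depends only on the schedule, and $c,C$ depend only on $p,\delta$.

*Proof.* Put $J=p+1$, $\delta'=\delta/(2J)$ and $L=\lceil2J/\delta'\rceil$. Split the schedule into $J$ phases of at most $(1-\delta')N$ reads.

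At most $\delta'N/2$ records are read more than $L$ times. We can therefore choose disjoint sets $\mathcal U_1,\dots,\mathcal U_J$ of size $\lfloor\delta'N/(2J)\rfloor$ such that each record in $\mathcal U_j$ is read at most $L$ times, and never in phase $j$.

Cut every phase into $R$ segments of length at most $\lceil N/R\rceil$. Assign each segment of phase $j$, independently and uniformly, to a player other than $j$. Let $I_j$ be the set of records in $\mathcal U_j$ all of whose reads fall in segments assigned to $j$.

Each record of $\mathcal U_j$ belongs to $I_j$ with probability at least $J^{-L}$. Hence $\mu_j=\mathbb E|I_j|\ge c'N$, with $c'$ independent of $R$. Two membership events are independent unless the records share a segment, so
$$\operatorname{Var}|I_j|\le\mu_j\bigl(1+L\lceil N/R\rceil\bigr).$$
For a large constant $R$, Chebyshev's inequality and a union bound give an assignment with $|I_j|\ge\mu_j/2$ for all $j$.

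Let player $j$ own $I_j$, and make all other records public. The player assigned to a segment knows every record in it, so that player can simulate the segment and write down the state. Player $j$ is silent in phase $j$, and $JRS$ bits are written. ∎

**Proof of Theorem 2(b).** Use the protocol of Lemma 7, for which $\tau\ge c\gamma^{-1/2}$. The hypothesis implies that $\gamma^p\le d/\log^3d$. Hence $r\ge cd/\log d$ and $M\le C\gamma^p\log d<r$. Moreover,
$$\frac{JM\Lambda_0}{dr}\le\frac{C\gamma^pS\log^2d}{d^2}\le\frac C{\log d}.$$
Lemma 6 completes the proof. ∎

**Proof of Corollary 2.** Condition on the tape, which fixes the schedule. Apply Lemmas 7 and 5 to $W=\operatorname{span}\{\hat m\}$. Here $\tau^J\ge c\gamma^{-(p+1)/2}$, $r\ge cd/\log d$ and $\Lambda\le Cd^2/\log^2d$, so the probability in Lemma 5 is $O(1/\log d)$. ∎

### D. Finite precision

Store each coordinate as a multiple of $2^{-b_0}$ of magnitude at most $2^{b_0}$, where $b_0=\lceil C_2\ell\rceil$. Round after each read and abort on overflow. Add independent $\mathcal N(0,\varsigma^2I)$ noise to the output, with $\varsigma=\epsilon/N^2$.

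Call a quantity *moderate* if it is at most $e^{C\ell}$, with $C$ independent of $C_2$. For typical data, and outside an event of probability $O(\epsilon)$, all records, random draws and stored vectors of the exact algorithms are moderate.

Rounding errors grow by at most a moderate factor, for the following reasons.

- Typical data satisfy $|a_t|^2\le2(t+d)$ for all $t$, so every step of the recursion for $\theta_t$ is nonexpansive.
- A sum accumulated during a pass collects at most $N$ rounding errors. In Algorithm 1, errors are carried from one pass to the next by the contraction $E$.
- In Algorithm 2, as long as the $\zeta_{ik}$ agree, (5) shows that an error in $x^{(k)}$ is multiplied by $1-\eta d$. Errors in $\tilde x$, $\nabla f(\tilde x)$ and $\alpha_k$ enter additively with moderate coefficients.

In Algorithm 1, each point visited is a combination of probes with coefficient vector of norm at most one. Its acceptance probabilities are therefore Lipschitz in the stored vectors, with moderate constants. The densities (2) have the same property in total variation, since $|\partial_u\bar\psi(u,\zeta)|\le2|\zeta-u|$ almost everywhere. The number of random choices is also moderate.

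For large $C_2$, the rounded and exact runs can thus be coupled so that, except with probability $O(\epsilon)$, they make the same choices and their outputs differ by at most $\epsilon\varsigma$. After the final noise is added, their laws are within $O(\epsilon)$ in total variation. By (F3), that noise changes $\pi$ by at most $2N\sqrt d\,\varsigma^2\le\epsilon$. This completes the proofs of Theorems 1 and 3 in the model of Definition 1. ∎
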